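\documentclass[10pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\title{Gaussian Multiple Access Wiretap Channel with Common Message: Regimes Where No Finite-Letter Extension of the Inner Bound Is Tight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the scalar Gaussian Multiple-Access Wiretap Channel with Common Message (MAWC-CM), with unit gains and an eavesdropper that is noisier than the legitimate receiver. The inner bound of Zivari-Fard, Akhbari, Ahmadian-Attari and Aref can be applied to blocks of $k$ channel uses, with arbitrary auxiliary variables and input distributions. For every ratio of the two transmit powers, we show that none of these $k$-letter regions equals the secrecy capacity region once the powers are small enough. We obtain sharper results on an open set of channels, which contains every channel whose first transmitter is sufficiently weak, the other parameters being fixed. There we determine a two-dimensional piece of the boundary of the capacity region in closed form, and show that the $k$-letter region misses it by $\Theta(1/k)$. The optimal scheme confines the confidential signals to a subspace and lets the common message select that subspace. The converse rests on a sharp, dimension-free inequality for sums of independent vectors in Gaussian noise.
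\end{abstract}

\section{Introduction}
Information-theoretic secrecy over noisy channels goes back to Wyner \cite{Wyner}. Csisz\'ar and K\"orner \cite{CK} added a common message that the eavesdropper must also decode. They showed that superposition and wiretap coding, evaluated on a single channel use, give the capacity region.

Less is known with two transmitters. For the degraded Gaussian multiple access wiretap channel, Tekin and Yener \cite{TY1} found an achievable region and the secrecy sum capacity. In \cite{TY2} they studied cooperative jamming, in which one user protects the message of the other. Outer bounds on individual rates were derived by Ekrem and Ulukus \cite{EU} and, for a helping interferer, by Tang et al.\ \cite{Tang}. These bounds do not in general meet the achievable rates.

Zivari-Fard, Akhbari, Ahmadian-Attari and Aref \cite{ZAAA} introduced the MAWC-CM, in which the two transmitters also share a message intended for both receivers. They proved a general inner bound, showed that it is tight for a switch channel, and evaluated it for the Gaussian channel with Gaussian inputs. Their Gaussian outer bound constrains the confidential rates only through their sum.

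An inner bound may be enlarged by better input distributions or by applying it to several channel uses at once. For discrete channels, two-letter extensions improve the Han--Kobayashi region \cite{NXY} and Marton's region \cite{HLL}. For the Gaussian interference channel, multi-letter Gaussian inputs add nothing to power control \cite{NN}, and a counterexample to the optimality of Gaussian Han--Kobayashi coding has recently been given \cite{HKcounter}.

In this paper, we ask how much the inner bound of \cite{ZAAA} gains from these two operations on the scalar Gaussian channel with a noisier eavesdropper. At sufficiently low power, no block length is enough, whatever inputs are used (Theorem~\ref{allratio}). On an open set of channels with unequal powers, a new outer bound (Theorem~\ref{outer}) and a new inner bound (Theorem~\ref{inner}) meet on a piece of the boundary. The $k$-letter region falls short of this piece by exactly order $1/k$ (Theorem~\ref{meet}). We do not determine the whole capacity region.

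The mechanism is as follows. At low power, jamming works best in bursts, whereas the common rate is largest when the received signal is white Gaussian. The two demands can be reconciled by placing the bursts in a subspace chosen by the common message, but only as the dimension grows. Bursty power allocation is familiar from interference channels \cite{Costa}, and signalling by subspaces from noncoherent communication \cite{HM,ZT}. Our converse uses the variance decomposition of score functions \cite{ABBN,MB} together with a Poincar\'e inequality, a combination that appears in \cite{JB}. The new step is to integrate these estimates along matched signal-to-noise paths so that the result is exact for bursty inputs.

Section~\ref{model} fixes the model, and Section~\ref{bounds} gives the two bounds. Section~\ref{gap} treats the finite-letter regions and gives examples. Section~\ref{concl} concludes. The longer proofs are in the appendices.

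\section{Notations and System Model}\label{model}
Rates are in nats. We write $|\cdot|$ for the Euclidean norm. For random vectors, $\langle F,F'\rangle=\E[F^{\mathsf T}F']$ and $\|F\|^2=\E|F|^2$. Inside a divergence, a random vector stands for its law. Let
\[
C(t)=\tfrac12\ln(1+t),\qquad \Lambda(t)=\ln(1+t)-\frac{t}{1+t}.
\]

\begin{definition}
The Gaussian MAWC-CM has outputs
\[
Y_1=X+N_1,\qquad Y_2=X+N_2,\qquad X=X_1+X_2,
\]
where $N_j$ is white Gaussian noise of variance $\sigma_j^2$. Throughout, $0<\sigma_1^2<\sigma_2^2$. We rescale so that $\sigma_2^2=1$ and $\sigma_1^2=\rho\in(0,1)$.

The messages $W_0,W_1,W_2$ are independent and uniform. Transmitter $j$ encodes $(W_0,W_j)$ using private randomness, with expected average power at most $P_j>0$. We put $P=P_1+P_2$. A triple $(R_0,R_1,R_2)$ is achievable if, as the block length $n$ grows, receiver~1 decodes all messages reliably, receiver~2 decodes $W_0$ reliably, and $I(W_1,W_2;Y_2^n)=o(n)$. The closure of the set of achievable triples is denoted by $\cC$.
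\end{definition}

\begin{definition}
The $k$-letter region $\cR_k$ is the closed convex hull of the non-negative triples satisfying
\begin{align}
kR_0&\le I(U;Y_2),\label{k0}\\
kR_1&\le I(V_1;Y_1|V_2,U)-I(V_1;Y_2|U),\label{k1}\\
kR_2&\le I(V_2;Y_1|V_1,U)-I(V_2;Y_2|U),\label{k2}\\
k(R_1+R_2)&\le I(V_1,V_2;Y_1|U)-I(V_1,V_2;Y_2|U)\label{k12}
\end{align}
for some law $p(u)p(v_1,x_1|u)p(v_2,x_2|u)$ with $X_j\in\mathbb R^k$ and $\|X_j\|^2\le kP_j$. The auxiliary alphabets are arbitrary.
\end{definition}

We use the inclusion $\cR_k\subseteq\cC$. This is \cite[Theorem~2]{ZAAA} for $k$ channel uses, with $U$ absorbed into $V_1,V_2$ and with the usual extension to continuous alphabets, as in \cite[Theorem~5]{ZAAA}. That theorem also bounds $k(R_0+R_1+R_2)$ by $I(U;Y_1)$ plus the right side of \eqref{k12}. This bound is redundant here because $I(U;Y_1)\ge I(U;Y_2)$. Note that $\cR_k$ already includes time sharing with power control.

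\section{Bounds for the Gaussian MAWC-CM}\label{bounds}
\subsection{Outer Bound}
For $x,y>0$, which will be the powers used during a burst, set $z=x+y$ and
\begin{equation}\label{weights}
\gamma=1+\omega=\frac{\Lambda(x/\rho)+\Lambda(y)}{\Lambda(z)},\qquad
\ell_1=\frac1{\rho+x}-\frac\gamma{1+z},\qquad
\ell_2=\frac1{1+y}-\frac\gamma{1+z}.
\end{equation}
We call $(x,y)$ \emph{balanced} if
\[
y\ge3,\qquad 0<x<1-\rho,\qquad \frac{\Lambda(x/\rho)}{x}=\frac{\Lambda(y)}{y}.
\]

\begin{lemma}\label{ineq}
There is an open set $\cO\subset(0,1-\rho)\times(0,\infty)$, containing all balanced pairs, such that each $(x,y)\in\cO$ has the following properties.

(a) The numbers $\omega,\ell_1,\ell_2$ are positive and $\ell_1\ell_2>\omega^2$.

(b) There is $c>0$ such that, for every $n$ and all independent zero-mean $X_1,X_2\in\mathbb R^n$ with finite second moments, the quantity
\[
\delta=\tfrac12\big(\ell_1\|X_1\|^2+\ell_2\|X_2\|^2\big)-I(X_1;X_1+N_1)-I(X_2;X_2+N_2)+\gamma I(X;X+N_2)
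\]
satisfies
\begin{equation}\label{stab}
\delta\ \ge\ c\,D\big(X+2N_2\,\big\|\,\cN(0,4I+z\Pi)\big)\ \ge\ 0
\end{equation}
for some orthogonal projection $\Pi$ of $\mathbb R^n$.
\end{lemma}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

\begin{theorem}[Outer bound]\label{outer}
For all $P_1,P_2$ and all $(x,y)\in\cO$, every triple in $\cC$ satisfies
\begin{equation}\label{plane}
\omega R_0+R_1\le M:=\omega C(P)+\tfrac12(\ell_1P_1+\ell_2P_2).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

\subsection{Achievability}
\begin{theorem}[Achievability]\label{inner}
Let $(p_1,p_2)$ be a non-negative random pair taking finitely many values, with $c_j:=P_j-\E p_j\ge0$. Put $T=P+2\sqrt{c_1c_2}$. Every non-negative triple satisfying
\begin{align*}
R_0&\le C(T)-\E\,C(p_1+p_2),\\
R_1&\le \E\,[C(p_1/\rho)+C(p_2)-C(p_1+p_2)],\\
R_2&\le \E\,[C(p_2/\rho)+C(p_1)-C(p_1+p_2)],\\
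R_1+R_2&\le \E\,[C((p_1+p_2)/\rho)-C(p_1+p_2)]
\end{align*}
lies within distance $O(1/k)$ of $\cR_k$, and hence belongs to $\cC$.
\end{theorem}
\begin{proof}
Form a list $(p_{1i},p_{2i})_{i\le k}$ in which each value of probability $\pi$ appears $\lfloor k\pi\rfloor$ times, and fill the remaining places with $(0,0)$. Let $\mathsf O$ be a uniformly distributed orthogonal matrix and let $G_0,G_1,G_2$ be standard Gaussian vectors in $\mathbb R^k$, all independent. Take
\[
U=(\mathsf O,G_0),\qquad V_j=X_j=\sqrt{c_j}\,G_0+\mathsf O\,\mathrm{diag}(\sqrt{p_{j1}},\dots,\sqrt{p_{jk}})\,G_j .
\]
The power constraints hold. Given $U$, subtracting the common signal and undoing the rotation leaves $k$ parallel scalar channels. So the right sides of \eqref{k1}--\eqref{k12}, divided by $k$, are non-negative and within $O(1/k)$ of the stated bounds. Also $I(X;Y_2|U)=k\E\,C(p_1+p_2)+O(1)$.

Given $\mathsf O$, the vector $Y_2$ is Gaussian with covariance eigenvalues $\lambda_i=1+(\sqrt{c_1}+\sqrt{c_2})^2+p_{1i}+p_{2i}$. Its unconditional law is rotation invariant. The length and direction of a standard Gaussian vector $G$ are independent, so $Y_2$ has the law of $\sqrt Q\,G$. Here $Q=\sum_i\lambda_iv_i^2$, and $v$ is uniform on the unit sphere and independent of $G$. We have $Q\ge1$, $\E Q=1+T+O(1/k)$ and $\mathrm{Var}\,Q\le2\max_i\lambda_i^2/(k+2)$. Conditioning on $Q$ cannot increase entropy, so
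\[
I(X;Y_2)\ge\tfrac k2\E\ln Q\ge\tfrac k2\big(\ln\E Q-\tfrac12\mathrm{Var}\,Q\big)=kC(T)-O(1).
\]
The identity $I(U;Y_2)=I(X;Y_2)-I(X;Y_2|U)$ now gives the bound on $R_0$.
\end{proof}

\begin{remark}
Constant powers $p_j=(1-\beta_j^2)P_j$ give the Gaussian region of \cite[Theorem~5]{ZAAA}. The rotations are part of the common codeword and are decoded by both receivers, so no shared key is needed.
\end{remark}

\section{The Gap of the Finite-Letter Regions}\label{gap}
\subsection{Where the Bounds Meet}
\begin{theorem}\label{meet}
Let $(P_1,P_2)=\varepsilon(x,y)$ with $(x,y)\in\cO$ and $0<\varepsilon<1$. Define the positive numbers
\[
R_0^*=C(\varepsilon z)-\varepsilon C(z),\quad
R_1^*=\varepsilon[C(x/\rho)+C(y)-C(z)],\quad
R_2^*=\varepsilon[C(z/\rho)-C(x/\rho)-C(y)].
\]
(a) Every triple $(R_0^*,R_1^*,R_2)$ with $0\le R_2\le R_2^*$ belongs to $\cC$ and attains equality in \eqref{plane}.

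(b) There are constants $c,c'>0$, depending only on $\rho,x,y,\varepsilon$, such that for every $k\ge1$,
\[
\frac ck\ \le\ \max_{\cC}\,(\omega R_0+R_1)-\max_{\cR_k}\,(\omega R_0+R_1)\ \le\ \frac{c'}k .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{appC}.
\end{proof}

\begin{remark}\label{range}
The powers covered by Theorem~\ref{meet} form an open set. For every $\rho$ and $P_2$, this set contains all sufficiently small $P_1$. Indeed, $\Lambda(t)/t$ increases from $0$ on $(0,1]$ and tends to $0$ at infinity. So every large $y$ has a balanced partner $x(y)$, which is continuous in $y$ and tends to $0$. The ratio $y/x(y)$ therefore takes every large value $P_2/P_1$, and then $\varepsilon=P_2/y<1$.

For fixed powers, the admissible $\varepsilon$ form an open set, and $R_0^*=C(P)-\varepsilon C(P/\varepsilon)$ is strictly decreasing in $\varepsilon$. Hence part (a) describes a two-dimensional piece of the boundary of $\cC$.
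\end{remark}

\subsection{Arbitrary Power Ratio}
Strict inclusion does not require unequal powers.

\begin{theorem}\label{allratio}
Fix $\rho\in(0,1)$ and the ratio $P_2/P_1\in(0,\infty)$. There is $P^*>0$ such that, whenever $P<P^*$, we have $\cR_k\ne\cC$ for every $k\ge1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{appD}.
\end{proof}

\subsection{Examples}
Take the noise variances $0.1$ and $0.3$ used in \cite{ZAAA}, so that $\rho=1/3$. There is a balanced pair with $y=3$ and $x\approx0.05857$. With $\varepsilon=1/3$, the powers before rescaling are about $0.00586$ and $0.3$. Theorem~\ref{meet} gives the boundary point
\[
(R_0^*,R_1^*,R_2^*)\approx(0.1180,\ 0.02456,\ 0.1286),
\]
which lies in no $\cR_k$. In the Gaussian region of \cite{ZAAA} one has $R_1\le C(P_1/\rho)-C(P_1/(1+P_2))\approx0.02360$, even when $R_0=0$.

The gain over that Gaussian region can be an arbitrarily large factor. Let $P_1\to0$ as in Remark~\ref{range}. Then $R_1^*\sim P_1/(2\rho)$, while the bound just quoted is asymptotic to $(1-\rho/(1+P_2))P_1/(2\rho)$. The ratio is large when $\rho$ is near $1$ and $P_2$ is small. This factor comes from the bursts alone; the rotations serve to raise the common rate to $R_0^*$.

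\section{Conclusions}\label{concl}
For the Gaussian MAWC-CM with a noisier eavesdropper, we have found open sets of powers on which every finite-letter extension of the inner bound of \cite{ZAAA} is strictly suboptimal. When one transmitter is sufficiently weak, we have determined part of the boundary of the secrecy capacity region and the exact order $1/k$ at which the extensions approach it. That part has a closed form, so the obstruction lies in the form of the inner bound. We leave open whether the regions of Theorem~\ref{inner} exhaust $\cC$ for all parameters.

\appendices
\section{Proof for Lemma~\ref{ineq}}\label{appA}
It suffices to prove the claims in a neighbourhood of each balanced pair.

\subsubsection*{Step 1: Estimates at a balanced pair}
Write $\tilde t=t/(1+t)$. Then $\Lambda(t)=\sum_{j\ge2}\tilde t^{\,j}/j$ and $t\Lambda'(t)=\tilde t^{\,2}$. Hence $\psi(t)=t\Lambda'(t)/\Lambda(t)$ is strictly decreasing, and
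\begin{equation}\label{mono}
s\mapsto\Lambda(su)/\Lambda(sv)\ \text{ is strictly increasing whenever }0<u<v.
\end{equation}
We have $\psi(1)>1>\psi(3)$ and $\psi(15)<1/2$. So $\Lambda(t)/t$ increases on $(0,1]$ and decreases on $[3,\infty)$, and $\Lambda(t)^2/t$ decreases on $[15,\infty)$.

Let $(x,y)$ be balanced, and put $\chi=\Lambda(y)/y$, $\tau=z/y$ and $\zeta=\Lambda(y)/\Lambda(z)$. Then $\gamma=\zeta\tau>1$. Since $\Lambda'\le1/4$ and $\chi=\Lambda(x/\rho)/x\ge x/(2(\rho+x)^2)$, we have $x\le2\chi\le1/2$. As $\Lambda'$ decreases on $[1,\infty)$,
\begin{equation}\label{zeta}
1-\zeta\ge\frac{x\Lambda'(z)}{\Lambda(z)}\ge\frac{x}{(1+z)^2\chi}\ge\frac{9x}{4z^2}>\frac{3x^2}{z^2}.
\end{equation}
Use $\omega=x/y-\tau(1-\zeta)$, the second bound in \eqref{zeta}, and $\tau\ge(1+z)/(1+y)$. This gives
\[
0<\omega\le\frac{x(1-b)}{1+y},\qquad b:=\frac{y/(1+z)-\chi}{\Lambda(y)}\in(0,1).
\]
Therefore $\ell_2=\big(\frac x{1+y}-\omega\big)/(1+z)\ge\frac{xb}{(1+y)(1+z)}>0$, and consequently $\ell_1>1-\frac1{1+y}$. Since $1+z\le y+3/2$,
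\[
\frac{\ell_1\ell_2}{\omega^2}>\frac{yb}{(1+z)x(1-b)^2}\ge\frac{b}{3\chi(1-b)^2}.
\]
The last expression is at least $1$ if $b\ge1/3$ or if $b\ge3\chi$. One of these always holds, because $\Lambda(7)<1.21$ and $\Lambda(15)<1.84$:
\begin{itemize}
\item If $3\le y\le7$, then $b>(2/3-1/4)/1.21>1/3$.
\item If $7\le y\le15$, then $b>(0.82-0.18)/1.84>1/3$.
\item If $y\ge15$, then $b>0.78/\Lambda(y)>3\chi$, since $\Lambda(y)^2/y<0.23$.
\end{itemize}
By continuity, (a) holds in a neighbourhood.

\subsubsection*{Step 2: Choice of multipliers}
Let $(x,y)$ be near a balanced pair. Fix a smooth function equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,1]$. Let $\theta(s)$ be this function multiplied by $\Lambda(x/\rho)/x-\Lambda(y)/y$. Define $a=a(s)$ on $[0,1]$ by
\[
\Lambda(ax)/x=\Lambda(sy)/y+\theta(s),
\]
so that $a(0)=0$ and $a(1)=1/\rho$. Primes denote derivatives in $s$. Set
\[
\kappa=\frac{sz}{1+sz},\quad\kappa_A=\frac{ax}{1+ax},\quad\kappa_B=\frac{sy}{1+sy},\quad\alpha=\frac{\kappa_A}\kappa,\quad\beta=\frac{\kappa_B}\kappa .
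\]
Let $w=\kappa(1-\kappa)$, and define $w_A,w_B$ likewise. Then $a'w_A=w_B+\theta'$. With $\bar w=(xa'w_A+yw_B)/z$, define
\begin{gather*}
\eta_1=a'\alpha^2\frac sa=\frac xz\,\frac{a'w_A}{w},\qquad \eta_2=\beta^2=\frac yz\,\frac{w_B}w,\qquad\eta=\eta_1+\eta_2=\frac{\bar w}w,\\
H=\frac{\gamma\Lambda(sz)-\Lambda(sy)-\Lambda(ax)}z,\qquad\phi=\frac H{sw},\qquad\Gamma=\gamma-(s\phi)',\\
h=\eta-\phi,\qquad h_1=h-a'\alpha^2,\qquad h_2=h-\beta^2.
\end{gather*}
By \eqref{weights}, $\phi(1)=0$. From $H'=\gamma w-\bar w$ and $sw'=(1-2\kappa)w$ we get $\Gamma=\eta+(1-2\kappa)\phi$. Thus $\Gamma+h=2\kappa h+2\bar w/\kappa$, which gives
\begin{equation}\label{mult}
\Gamma+h-2a'\alpha=2\kappa h_1+g_1,\qquad\Gamma+h-2\beta=2\kappa h_2+g_2,\qquad (g_1,g_2)=\frac{2\theta'}{z\kappa}\,(-y,x).
\end{equation}

Since $\Lambda(t)/t^2$ is smooth and positive at $0$, the functions
\begin{equation}\label{pos}
a',\quad a/s-1,\quad\phi/(1-s),\quad\eta_1,\quad\eta_2,\quad h_1,\quad h_2
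\end{equation}
extend to $s\in[0,1]$ and are jointly continuous in $(s,x,y)$. We claim that they are positive on $[0,1]$. By compactness, it is enough to check this at a balanced pair, where $\theta=0$.

There $a'(0)=\sqrt{y/x}>1$, and $a',\eta_1,\eta_2$ are positive by their formulas. By \eqref{mono},
\[
\Lambda(sx)/\Lambda(sy)\le\Lambda(x)/\Lambda(y)<x/y=\Lambda(ax)/\Lambda(sy)<1 .
\]
Hence $sx<ax<sy$ for $s>0$.

Next, $yH=\zeta\Lambda(sz)-\Lambda(sy)$ is positive on $(0,1)$ by \eqref{mono}. At the endpoints, $\phi(0)=(\gamma z-y)/(2z)>0$ and $H'(1)=\chi(\psi(z)-\psi(y))<0$. So $\phi/(1-s)$ is positive.

For $h_2$, note that $\Lambda(sz)-\Lambda(sy)=\int_{sy}^{sz}\tilde t^{\,2}\,dt/t\le\kappa_B^2(\tau^2-1)/2$ and $\Lambda(sy)\ge\kappa_B^2/2$. Hence $yH\le\kappa_B^2(\zeta\tau^2-1)/2$. As $\kappa_B^2=syw_B$,
\[
h_2=\eta_1-\phi\ge\frac{w_B}{w}\Big(\frac xz-\frac{\zeta\tau^2-1}2\Big)=\frac{\tau^2w_B}{2w}\Big(\frac{3\tau-2}{\tau^3}-\zeta\Big)>0 .
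\]
The last step uses \eqref{zeta} and $(3\tau-2)/\tau^3=1-(\tau-1)^2(\tau+2)/\tau^3\ge1-3x^2/z^2$. Finally, $h_1-h_2=w_B(sy-ax)/\kappa^2\ge0$. This proves the claim.

\subsubsection*{Step 3: An inequality at each $s$}
Fix $s\in(0,1]$. Let $W_A\sim\cN(0,I/a)$. Since $a>s$, we can obtain $W\sim\cN(0,I/s)$ by adding independent Gaussian noise to $W_A$. Both are independent of the inputs. Put
\[
Z=X+W,\qquad A=X_1+W_A,\qquad B=X_2+W.
\]
Let $m=\E[X|Z]$, $m_A=\E[X_1|A]$ and $m_B=\E[X_2|B]$, with squared norms $q,q_A,q_B$.

We use the standard identities for Gaussian channels \cite{GSV,PP}, in which $p_Z$ is the density of $Z$ and $|\cdot|_{\mathrm F}$ is the Frobenius norm:
\[
\frac{d}{ds}I(X;Z)=\frac{\|X\|^2-q}{2},\quad \nabla\ln p_Z=s(m-Z),\quad\nabla m=s\,\mathrm{Cov}(X|Z),\quad q'=\E|\mathrm{Cov}(X|Z)|_{\mathrm F}^2 .
\]
As $s\phi q$ vanishes at both endpoints, the first identity gives
\begin{equation}\label{int}
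2\big[I(X_1;X_1+N_1)+I(X_2;X_2+N_2)-\gamma I(X;X+N_2)\big]=(\rho^{-1}-\gamma)\|X_1\|^2+(1-\gamma)\|X_2\|^2+\int_0^1F\,ds,
\end{equation}
where
\[
F=\gamma q-a'q_A-q_B-(s\phi q)'=\Gamma q-\phi\,sq'-a'q_A-q_B .
\]

Label the independent vectors $W,X_1,X_2$ by $0,1,2$. Let $m=\sum_Jm_J$ be the orthogonal (Hoeffding) decomposition over non-empty $J\subseteq\{0,1,2\}$. Thus $m_J$ depends only on the vectors in $J$ and has zero mean in each of them. With $\xi_j=\langle m,X_j\rangle=\langle m_j,X_j\rangle$,
\begin{equation}\label{qq}
q=\xi_1+\xi_2=\textstyle\sum_J\|m_J\|^2 .
\end{equation}
Let $K=\E\nabla m=s\,\E\,\mathrm{Cov}(W|Z)$, a symmetric matrix with $0\preceq K\preceq I$. In the Hermite expansion with respect to $W$ we have $m_0=KW+r$, where $r$ contains only degrees at least two. The quantity $sq'=\E|\nabla m|_{\mathrm F}^2/s$ weights the squared norm of each Hermite component by its degree. Therefore
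\begin{equation}\label{poin}
sq'\ge\textstyle\sum_{J\ni0}\|m_J\|^2+\|r\|^2 .
\end{equation}

The vector $f_A=\E[m|X_1,W_A]$ is a function of $A$, and $f_B=\E[m|X_2,W]$ is a function of $B$. Hence
\begin{equation}\label{proj}
q_A=2\alpha\xi_1-\alpha^2\|f_A\|^2+\|m_A-\alpha f_A\|^2,\qquad q_B=2\beta\xi_2-\beta^2\|f_B\|^2+\|m_B-\beta f_B\|^2 .
\end{equation}
Conditioning on $W_A$ multiplies the squared norm of a degree-$j$ component by $(s/a)^j$. So
\begin{equation}\label{contr}
\|f_A\|^2\le\|m_1\|^2+\frac sa\big(\|m_0\|^2+\|m_{01}\|^2\big),\qquad\|f_B\|^2=\|m_2\|^2+\|m_0\|^2+\|m_{02}\|^2 .
\end{equation}

By \eqref{qq}, $\Gamma q=(\Gamma+h)(\xi_1+\xi_2)-h\sum_J\|m_J\|^2$. Insert this and \eqref{poin}--\eqref{contr} into $F$. The coefficient of $\|m_0\|^2$ is $\eta-h-\phi=0$. Put $e_j=m_j-\kappa X_j$ for $j=1,2$, and complete the squares using \eqref{mult}. We obtain
\begin{align}
S(s):=\sum_{j=1}^2(\kappa^2h_j+\kappa g_j)\|X_j\|^2-F\ \ge\ &h_1\|e_1\|^2+h_2\|e_2\|^2+\phi\|r\|^2\nonumber\\
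&+h\|m_{12}\|^2+\eta_2\|m_{01}\|^2+\eta_1\|m_{02}\|^2+\eta\|m_{012}\|^2\nonumber\\
&+a'\|m_A-\alpha f_A\|^2+\|m_B-\beta f_B\|^2+\frac{2xy\theta'}{z\kappa}L,\label{sos}
\end{align}
where $L=\langle e_1,X_1\rangle/x-\langle e_2,X_2\rangle/y$.

For scalar Gaussian inputs of variances $x$ and $y$, we have $m=\kappa Z$. Then \eqref{poin} and \eqref{contr} are equalities and every term on the right of \eqref{sos} vanishes. So $S\equiv0$ for these inputs.

\subsubsection*{Step 4: Structure of near-equality}
Let $s\in[\frac14,\frac12]$, and let $\Delta$ be the unweighted sum of the nine squared norms on the right of \eqref{sos}. We write $\approx$ when two random vectors differ by $O(\sqrt\Delta)$ in norm. All implied constants are independent of $n$, $s$ and the input laws, and are locally bounded in $(x,y)$.

By definition, $m\approx\kappa X+KW$. Hence $(\kappa I-K)X\approx m-KZ$, which is a function of $Z$. Subtracting conditional means given $Z$ yields $(\kappa I-K)(X-m)\approx0$. Now $X-m\approx(1-\kappa)X-KW$, and $X$ and $W$ are independent. So
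\[
(\kappa I-K)X\approx0,\qquad(\kappa I-K)KW\approx0 .
\]
Let $\Pi$ project onto the eigenspaces of $K$ with eigenvalues above $\kappa/2$. For $\lambda\ge0$ we have $\min\{\lambda,|\lambda-\kappa|\}\le(2/\kappa)\lambda|\lambda-\kappa|$. It follows that $(I-\Pi)X\approx0$ and $(K-\kappa\Pi)W\approx0$. Consequently,
\begin{equation}\label{dd}
d:=m-\kappa\Pi Z\approx0,\qquad (I-\Pi)X_j\approx0\quad(j=1,2).
\end{equation}

This gives $f_A\approx\kappa\Pi A$ and thus $m_A\approx\kappa_A\Pi A$. Let $\hat X_j=\E[X_j|Z]$. Since $X_1-A-Z$ is a Markov chain and $\E[W_A|Z]=(s/a)(Z-m)$,
\[
\hat X_1=\E[m_A|Z]\approx\kappa_A\Pi\big(\hat X_1+(s/a)(Z-m)\big).
\]
In particular $\Pi\hat X_1\approx\hat X_1$, and solving gives $\hat X_1\approx sx\,\Pi(Z-m)$. The same argument with $B$ gives $\hat X_2\approx sy\,\Pi(Z-m)$. Hence $\hat X_1/x-\hat X_2/y\approx0$.

As $d$ is a function of $Z$, we have $\langle e_j,X_j\rangle=\langle d,\hat X_j\rangle-\kappa\|(I-\Pi)X_j\|^2$. By the Cauchy--Schwarz inequality,
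\begin{equation}\label{LL}
L=\langle d,\hat X_1/x-\hat X_2/y\rangle+O(\Delta)=O(\Delta).
\end{equation}

\subsubsection*{Step 5: Integration}
The function $\theta'$ is supported in $[\frac14,\frac12]$ and tends uniformly to zero as $(x,y)$ approaches the balanced pair. Combine \eqref{sos}, \eqref{LL} and the positivity of \eqref{pos}. In a small enough neighbourhood, $S\ge0$ on $(0,1]$ and $S\ge c_0\Delta$ on $[\frac14,\frac12]$, for a constant $c_0>0$.

By \eqref{int}, the left side of that identity equals $\ell_1^\circ\|X_1\|^2+\ell_2^\circ\|X_2\|^2-\int_0^1S\,ds$, where $\ell_1^\circ,\ell_2^\circ$ do not depend on $n$ or the inputs. For scalar Gaussian inputs this says
\[
\ln(1+p_1/\rho)+\ln(1+p_2)-\gamma\ln(1+p_1+p_2)\le\ell_1^\circ p_1+\ell_2^\circ p_2,
\]
with equality at $(p_1,p_2)=(x,y)$. Differentiating there gives $\ell_j^\circ=\ell_j$. Thus $2\delta=\int_0^1S\,ds$.

Choose $s\in[\frac14,\frac12]$ with $S(s)\le8\delta$, and let $\Sigma=I/s+z\Pi$. Then $\Sigma^{-1}=s(I-\kappa\Pi)$, so $\nabla\ln p_Z+\Sigma^{-1}Z=sd$. Since $\Sigma\preceq(4+z)I$, the Gaussian logarithmic Sobolev inequality \cite{Gross} and \eqref{dd} give
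\[
D(Z\|\cN(0,\Sigma))\le\frac{4+z}2\,\|\nabla\ln p_Z+\Sigma^{-1}Z\|^2=O(\delta).
\]
Adding independent Gaussian noise of variance $4-1/s$ cannot increase the divergence. This proves \eqref{stab}.

\section{Proof for Theorem~\ref{outer}}\label{appB}
Consider any law in the definition of $\cR_k$, and let $r_0,r_1$ be the right sides of \eqref{k0} and \eqref{k1}. Put $A=X_1+N_1$ and $B=X_2+N_2$. Revealing $X_2$ gives $I(V_1;Y_1|V_2,U)\le I(V_1;A|U)$. Given $U$, the output $Y_2$ can be generated from $A$ by adding an independent vector. So $I(X_1;A|V_1,U)\ge I(X_1;Y_2|V_1,U)$. Hence
\begin{equation}\label{r1}
r_1\le I(X_1;A|U)-I(X_1;Y_2|U)=I(X_1;A|U)+I(X_2;B|U)-I(X;Y_2|U).
\end{equation}
Also $r_0=I(X;Y_2)-I(X;Y_2|U)$.

Let $\mu_j=\E[X_j|U]$ and $t_j=kP_j-\|X_j-\mu_j\|^2\ge\|\mu_j\|^2$. Then
\[
\|X\|^2\le kP-t_1-t_2+(\sqrt{t_1}+\sqrt{t_2})^2=kP+2\sqrt{t_1t_2}.
\]
With $\cD=D(Y_2\|\cN(0,(1+P)I))$, it follows that
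\[
I(X;Y_2)=kC(P)+\frac{\|X\|^2-kP}{2(1+P)}-\cD\le kC(P)+\sqrt{t_1t_2}-\cD .
\]
Let $\delta_u$ be the quantity in Lemma~\ref{ineq} for the centred inputs given $U=u$. Combining the above,
\begin{equation}\label{master}
\Xi:=kM-(\omega r_0+r_1)\ \ge\ \omega\cD+\E\,\delta_U+\tfrac12\big(\ell_1t_1+\ell_2t_2-2\omega\sqrt{t_1t_2}\big)\ \ge\ 0 .
\end{equation}
The last inequality uses both parts of the lemma.

For a code of length $n$, take $k=n$, $U=W_0$ and $V_j=W_j$. Secrecy and Fano's inequality give
\[
I(W_1;Y_2^n|W_0)\le I(W_1;Y_2^n)+H(W_0|Y_2^n)=o(n).
\]
Fano's inequality then gives $nR_0\le r_0+o(n)$ and $nR_1\le r_1+o(n)$. Now \eqref{master} implies \eqref{plane}.

\section{Proof for Theorem~\ref{meet}}\label{appC}
Apply Theorem~\ref{inner} with $(p_1,p_2)$ equal to $(x,y)$ with probability $\varepsilon$ and to $(0,0)$ otherwise. Its bounds on $R_0$, $R_1$ and $R_1+R_2$ are $R_0^*$, $R_1^*$ and $R_1^*+R_2^*$. Its bound on $R_2$ is at least $R_2^*$, because $C$ is subadditive. Also $R_2^*>0$, because $x<1-\rho$. By \eqref{weights},
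\[
\omega R_0^*+R_1^*-M=\tfrac\varepsilon2\big[\Lambda(x/\rho)+\Lambda(y)-\gamma\Lambda(z)\big]=0 .
\]
This proves (a) and the upper bound in (b).

For the lower bound, we show that $\Xi$ in \eqref{master} is bounded away from zero over all $k$ and all laws. Suppose instead that $\Xi\to0$ along a sequence. Since $\ell_1\ell_2>\omega^2$, the quantities $\cD$, $\E\,\delta_U$ and $\|\mu_1+\mu_2\|$ all tend to zero.

Let $\nu$ be the law of $(4+\varepsilon z)\chi_k^2$. For $0\le j\le k$, let $\nu_j$ be the law of $(4+z)\chi_j^2+4\chi^2_{k-j}$, with independent chi-square variables. We compare both with the law of $|X+2N_2|^2$ in total variation.

By data processing and Pinsker's inequality, this law is within $\sqrt{\cD/2}$ of $\nu$. By \eqref{stab}, its conditional version given $U=u$ is within $O(\sqrt{\delta_u}+|\mu_1(u)+\mu_2(u)|)$ of some $\nu_j$. Here we used that a shift by $\mu$ changes $\cN(0,4I+z\Pi)$ by at most $|\mu|^2/8$ in divergence. Let $J$ be the least index of a closest $\nu_j$, as a function of $U$. Averaging over $U$, the distance between $\nu$ and the mixture $\E\,\nu_J$ tends to zero. After passing to a subsequence, there are two cases.

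\emph{The dimension $k$ is constant.} We may assume that the law of $J$ converges, so that $\nu$ is exactly a mixture of the $\nu_j$. The function $t\mapsto\exp(t/(8+2z))$ is integrable under $\nu$, since $\varepsilon<1$. It is not integrable under any $\nu_j$ with $j\ge1$. So $\nu=\nu_0$, which contradicts $\varepsilon>0$.

\emph{The dimension $k$ tends to infinity.} After division by $k$, the law $\nu_j$ concentrates at $4+zj/k$, uniformly in $j$, and $\nu$ concentrates at $4+\varepsilon z$. Hence $J/k\to\varepsilon$ in probability. At the point $1/\sqrt k$, the characteristic function of $\nu_j$ has modulus
\[
(1+4(4+z)^2/k)^{-j/4}\,(1+64/k)^{-(k-j)/4}.
\]
So for the mixture the modulus has upper limit at most $\exp(-\varepsilon(4+z)^2-16(1-\varepsilon))$. For $\nu$ it tends to $\exp(-(4+\varepsilon z)^2)$, which is larger by strict convexity of the square. This is again a contradiction.

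Thus $\omega r_0+r_1\le kM-c$ for all $k$ and all laws. The resulting linear bound on the rates passes to the closed convex hull $\cR_k$.

\section{Proof for Theorem~\ref{allratio}}\label{appD}
\subsubsection*{Step 1: Bursts gain a term of order $P$}
Put $b=(1/\rho-1)/2$. The function $C(x/\rho)+C(1)-C(x+1)-bx$ vanishes at $x=0$ and has derivative $1/4$ there. Fix $x\in(0,1-\rho)$ at which its value $g$ is positive, and let $\varepsilon=\min\{P_1,P_2\}$.

In Theorem~\ref{inner}, use the pair $(x,1)$ with probability $\varepsilon$ and the pair $((P_1-\varepsilon x)/(1-\varepsilon),0)$ otherwise. The bound on $R_1$ is $bP_1+g\varepsilon-O(P^2)$, and the sum bound is no smaller. So there is $c>0$, depending only on $\rho$ and the power ratio, such that for all small $P$,
\begin{equation}\label{burst}
M':=\max_{\cC}\,(cR_0+R_1)\ge bP_1+2cP .
\end{equation}

\subsubsection*{Step 2: An optimal sum input must be Gaussian}
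Take a $k$-letter law and a triple satisfying \eqref{k0}--\eqref{k12}. Let $T=\|X\|^2/k\le2P$ and $\cD=kC(T)-I(X;Y_2)=D(Y_2\|\cN(0,(1+T)I))$.

Take $l$ independent copies of this law, apply one uniform rotation of $\mathbb R^{kl}$ to both inputs, and append the rotation to $U$. The bounds \eqref{k1}--\eqref{k12} and the term $I(X;Y_2|U)$ are unchanged per channel use. Given its length, the new sum input is uniform on a sphere, and its power converges to $T$ in probability as $l\to\infty$. Spherical inputs asymptotically attain the Gaussian channel capacity \cite{Shannon}, so $I(X;Y_2)$ per channel use tends to $C(T)$. Hence $(R_0+\cD/k,R_1,R_2)\in\cC$.

Now suppose $\cR_k=\cC$ for some $k$. Take a sequence of $k$-letter laws and triples with $cR_0+R_1\to M'$. By the last paragraph, $\cD\to0$. Pass to a subsequence on which $T\to T_0\le 2P$. Dividing characteristic functions shows that $X$ converges in law to $\cN(0,T_0I)$. The second moments converge too, so $|X|^2$ is uniformly integrable along the sequence.

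\subsubsection*{Step 3: A Gaussian sum input gains only $O(P^{3/2})$}
The first identity in Step~3 of Appendix~\ref{appA} gives $I(X_1;X_1+N_1|U)-I(X_1;X_1+N_2|U)\le kbP_1$. With \eqref{r1} and $I(X_1;X_2|U)=0$, this yields
\begin{equation}\label{gain}
kR_1\le kbP_1+I(X_1;X_2|U,Y_2).
\end{equation}
Given $(U,Y_2)$, draw $X_2'$ from the conditional law of $X_2$, independently of the inputs. Put $X'=X_1+X_2'$.

The conditional law of $(X_1,X_2)$ given $(U,Y_2)$ is a product law $\pi$ reweighted by $\exp(-x_1^{\mathsf T}x_2)$. By the Gibbs variational principle, it minimizes $D(\cdot\|\pi)+\E[X_1^{\mathsf T}X_2]$. Comparing it with the product of its marginals and averaging, we get
\begin{equation}\label{gibbs}
I(X_1;X_2|U,Y_2)\le\langle X_1,X_2'\rangle-\langle X_1,X_2\rangle=\tfrac12\big(\|X'\|^2-\|X\|^2\big).
\end{equation}
Data processing gives $D(X'\|X)\le I(X_1;X_2'|U)\le I(X_1;Y_2|U)\le kP$.

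The vectors $X_2'-\E[X_2|U]$ and $X_2-\E[X_2|U]=\E[X|U,X_2]-\E[X|U]$ have the same law. Their squared lengths are uniformly integrable because $|X|^2$ is. Hence so is $|X'|^2$. Along a further subsequence, $X'$ converges in law and in second moment to some $X^\circ$. By lower semicontinuity, $D(X^\circ\|\cN(0,T_0I))\le kP$.

If $T_0=0$, then $X^\circ=0$. Otherwise the Gaussian maximum entropy bound shows that $t=\|X^\circ\|^2/(kT_0)$ satisfies $t-1-\ln t\le2P$, so $t\le1+O(\sqrt P)$. In both cases, the right side of \eqref{gibbs} has limit at most $k\,O(P^{3/2})$, with an absolute constant.

Since $R_0\le C(2P)\le P$, inequality \eqref{gain} now gives $M'\le bP_1+cP+O(P^{3/2})$. This contradicts \eqref{burst} for $P$ below a threshold that does not depend on $k$.

\begin{thebibliography}{99}
\bibitem{Wyner} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, 1975.
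\bibitem{CK} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, 1978.
\bibitem{TY1} E. Tekin and A. Yener, ``The Gaussian multiple access wire-tap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{TY2} E. Tekin and A. Yener, ``The general Gaussian multiple-access and two-way wiretap channels: Achievable rates and cooperative jamming,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{EU} E. Ekrem and S. Ulukus, ``On the secrecy of multiple access wiretap channel,'' in \emph{Proc. Allerton Conf.}, 2008.
\bibitem{Tang} X. Tang, R. Liu, P. Spasojevi\'c, and H. V. Poor, ``Interference assisted secret communication,'' arXiv:0908.2397.
\bibitem{ZAAA} H. Zivari-Fard, B. Akhbari, M. Ahmadian-Attari, and M. R. Aref, ``Multiple access channel with common message and secrecy constraint,'' arXiv:1402.4799.
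\bibitem{NXY} C. Nair, L. Xia, and M. Yazdanpanah, ``Sub-optimality of Han--Kobayashi achievable region for interference channels,'' in \emph{Proc. IEEE ISIT}, 2015.
\bibitem{HLL} M. Huang, Y. Liu, and Y. Liu, ``Sub-optimality of Marton's inner bound for the two-receiver broadcast channel,'' arXiv:2608.19869.
\bibitem{NN} C. Nair and D. Ng, ``Invariance of the Han--Kobayashi region with respect to temporally-correlated Gaussian inputs,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
\bibitem{HKcounter} ``A counterexample to the conjectured optimality of Gaussian Han--Kobayashi coding,'' arXiv:2612.24778.
\bibitem{Costa} M. H. M. Costa, ``Noisebergs in Z Gaussian interference channels,'' in \emph{Proc. Information Theory and Applications Workshop}, 2011.
\bibitem{HM} B. M. Hochwald and T. L. Marzetta, ``Unitary space-time modulation for multiple-antenna communications in Rayleigh flat fading,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, 2000.
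\bibitem{ZT} L. Zheng and D. N. C. Tse, ``Communication on the Grassmann manifold: A geometric approach to the noncoherent multiple-antenna channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.
\bibitem{ABBN} S. Artstein, K. Ball, F. Barthe, and A. Naor, ``Solution of Shannon's problem on the monotonicity of entropy,'' \emph{J. Amer. Math. Soc.}, vol.~17, 2004.
\bibitem{MB} M. Madiman and A. Barron, ``Generalized entropy power inequalities and monotonicity properties of information,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, 2007.
\bibitem{JB} O. Johnson and A. Barron, ``Fisher information inequalities and the central limit theorem,'' \emph{Probab. Theory Related Fields}, vol.~129, 2004.
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{PP} M. Payar\'o and D. P. Palomar, ``Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
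\bibitem{Gross} L. Gross, ``Logarithmic Sobolev inequalities,'' \emph{Amer. J. Math.}, vol.~97, 1975.
\bibitem{Shannon} C. E. Shannon, ``Probability of error for optimal codes in a Gaussian channel,'' \emph{Bell Syst. Tech. J.}, vol.~38, 1959.
\end{thebibliography}
\end{document}
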